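\documentclass[10pt,onecolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\xb}{\mathbf{x}}\newcommand{\zb}{\mathbf{z}}
\newcommand{\Xb}{\mathbf{X}}\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Zb}{\mathbf{Z}}\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Cb}{\mathbf{C}}\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Hb}{\mathbf{H}}\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Rb}{\mathbf{R}}\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Sb}{\mathbf{S}}\newcommand{\Nb}{\mathbf{N}}
\newcommand{\muB}{\boldsymbol{\mu}}
\newcommand{\E}{\mathbb{E}}\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\begin{frontmatter}

\title{Track confirmation in partially known clutter: Validity of the
possibilistic Bernoulli filter and the exact linear-Gaussian threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The possibilistic Bernoulli filter (PBF) replaces the integrals of the Bayes
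filter by suprema, in order to cope with partially known models. This paper
proves what the replacement guarantees. At most one target appears. Its
detection probabilities are only known to be at least $p_i$, and the
correlation functions of the clutter are only known not to exceed those of a
Poisson process with densities $\lambda_i$. We show that a conservatively
weighted PBF is valid: if it confirms a track when the possibility of absence
falls below $\varepsilon$, then false confirmation is at most $\varepsilon$
times as probable as true confirmation, under all admissible models. We also
determine the largest odds that any tracker can guarantee in this sense. For
linear-Gaussian models with survival probability $p_s$, these odds are
unbounded exactly when
$p_s\prod_{i\in A}(p_i/\lambda_i)>\det(2\pi\Sb_A)^{1/2}$ for some set $A$ of
sensors, where $\Sb_A$ is the steady-state innovation covariance. A PBF attains
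this threshold. If the clutter is known to be a subset of a Poisson process,
the critical densities increase by at most the factors $1/(1-p_i)$. The Bayes
filter built on the nominal model falls short. For one $n$-dimensional sensor,
diffuse birth and a persistent target with stable dynamics, its most confident
confirmations are, in the worst case, almost all false at every density between
$2^{-n/2}$ times the threshold and the threshold.
\end{abstract}

\begin{keyword}
Target tracking; Possibility theory; Track confirmation; Robust detection;
Stochastic domination.
\end{keyword}
\end{frontmatter}

\section{Introduction}

A tracker has to decide whether a string of detections comes from a target or
from clutter. In the Bayesian framework this decision is based on the posterior
probability of presence computed by the Bernoulli filter \cite{mahler,tutorial}.
That probability is meaningful when the detection probabilities and the law of
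the clutter are specified correctly.

In practice one often has only bounds: each sensor detects the target at least
so often, and produces at most so many false detections. Unknown parameters can
be learned from the data \cite{mvv}, but this presupposes a parametric form,
usually Poisson clutter that is independent from scan to scan. Minimax testing
\cite{hs} addresses sets of models directly. Its classical solutions, however,
concern neighbourhoods of a nominal law and do not involve data association.

Possibility theory has been put forward as an alternative \cite{hb}. Ristic,
Houssineau and Arulampalam \cite{rha} derived the {\em possibilistic Bernoulli
filter} (PBF) and interpreted its output as an interval that contains the
probability of presence. Multi-target and decentralised filters have been
developed in the same framework \cite{linear,lmb,decentral}, and simulations
indicate robustness to model mismatch \cite{tma,lmb}. To the best of our
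knowledge, three basic questions have remained open. Does the possibility of
absence bound any actual probability? Could another tracker do better with the
same partial knowledge? Is there a regime in which the supremum provably
succeeds while the integral fails?

This paper answers the three questions for a single target that appears at most
once, with detection probabilities bounded below and clutter bounded above.
With conservative weights, the odds reported by the PBF are guaranteed under
every admissible model (Theorem~\ref{t:valid}). The largest odds that any
tracker can guarantee are themselves given by a supremum
(Theorem~\ref{t:limit}). Both results allow nonlinear models and any number of
sensors. For linear-Gaussian models they lead to an explicit clutter threshold,
which a PBF attains (Theorem~\ref{t:multi}). For one sensor with diffuse birth
we also bound the probability of confirmation from both sides
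(Theorem~\ref{t:single}), and we find ranges of clutter density in which the
PBF is reliable and the nominal Bayes filter is not (Theorem~\ref{t:bayes}).

Several ideas are taken from earlier work. The validity inequality has the form
of Wald's bound for the sequential probability ratio test \cite{wald}, and its
proof counts false patterns as in {\em a contrario} detection \cite{dmm}. A
different notion of validity, and the false confidence of additive beliefs, are
studied in parametric inference \cite{ml,bmf}. Thresholds for detecting a path
in noise of known law appear in \cite{achz}, and Moitra, Perry and Wein
\cite{mpw} showed that one-sided uncertainty can move a statistical threshold.
Liggett and Steif \cite{ls} found that, for certain lattice processes,
stochastic domination is decided by long runs. The same happens in
Theorem~\ref{t:single}(a). Finally, one inequality in Theorem~\ref{t:limit}
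rests on the Poisson form of a thinning conjecture of Talagrand
\cite[Conjecture 7.8]{tal}, which was proved by Fang and Wang \cite{fw} with a
method of Li \cite{li}; see also \cite{pt}. We include a proof of the form that
we need and claim no novelty for it.

Sec.~\ref{s:2} recalls the two filters. Sec.~\ref{s:3} formulates the problem
and states the general results, Sec.~\ref{s:4} applies them to linear-Gaussian
tracking, and Sec.~\ref{s:5} concludes. The longer proofs are collected in the
appendix.

\section{Background}\label{s:2}

\subsection{The standard Bernoulli filter}

At each time $k\ge1$, sensor $i\in\{1,\dots,M\}$ reports a locally finite set
$\Zb_k^{(i)}\subset\mathbb{R}^{n_i}$. We call the pair $(k,i)$ a {\em slot},
and regard the whole record $\Zb$ as a subset of the disjoint union of the
measurement spaces of all slots. For a finite subset $D$ of this union and a
vector $a=(a_1,\dots,a_M)$, let $a^D$ be the product that has one factor $a_i$
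for each point of $D$ belonging to sensor $i$. The set integral is
$\int h(D)\,\delta D=\sum_{r\ge0}\frac1{r!}\int
h(\{\zb_1,\dots,\zb_r\})\,d\zb_1\cdots d\zb_r$. A random set $\Cb$ has
{\em correlation function} (factorial moment density) $c_{\Cb}$ if
\begin{equation}\label{e:corr}
\E\sum_{D\subseteq\Cb,\;D\text{ finite}}h(D)=\int h(D)\,c_{\Cb}(D)\,\delta D
\qquad\text{for all measurable }h\ge0 .
\end{equation}
Throughout, $\Yb$ is the Poisson process with density $\lambda_i>0$ in every
slot of sensor $i$. Its correlation function is $\lambda^D$.

If there is a target, it is born at time $j$ with probability $\beta_j$, where
$\sum_j\beta_j=1$. It is then present at all of the times $j,\dots,k$ with
probability $p_s^{k-j+1}$, where $0<p_s\le1$, and it never returns once it has
disappeared. Independently of its lifetime, its state is a Markov chain on
$\mathbb{R}^{n_x}$ with birth density $p_b(\xb)$ and transitional density
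$p(\xb|\xb')$. While present, it produces one return per slot, with density
$\ell_i(\zb|\xb_k)$, independently given the states. Let $\Xb$ be the set of
all returns. The set $\Wb$ of {\em nominal detections} is obtained by keeping
each return of sensor $i$ independently with probability $p_i\in(0,1)$.

A {\em hypothesis} is a triple $(j,k,D)$, where $j\le k$ and $D$ has at most
one point in each slot of scans $j,\dots,k$ and no other points. The occupied
slots form the {\em pattern} of $D$, and the other slots of these scans are
{\em misses}. The event that the target is born at $j$, is present at $k$ and
has so far produced exactly the nominal detections $D$ has density
\begin{equation}\label{e:J}
J(j,k,D)=\beta_j\,p_s^{k-j+1}\,p^D\prod_{\text{misses}}(1-p_i)
\int p_b(\xb_j)\prod_{l=j+1}^k p(\xb_l|\xb_{l-1})
\prod_{\zb\in D}\ell_i(\zb|\xb_l)\,d\xb_{j:k},
\end{equation}
where in the last product $(l,i)$ is the slot of $\zb$. Suppose that
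$\beta_1=p_s=1$, that the prior odds of a target are even, and that the clutter
is modelled as $\Yb$, independent of the target. The posterior odds of presence
computed by the standard Bernoulli filter are then a {\em sum} over hypotheses:
\begin{equation}\label{e:L}
L_k=\sum_{D\subseteq\Zb}J(1,k,D)/\lambda^D .
\end{equation}

\subsection{The possibilistic Bernoulli filter}

The PBF \cite{rha} propagates the possibilities $q^0_{k|k}$ and $q^1_{k|k}$ of
absence and presence, and a spatial possibility function $\pi_{k|k}$. Since our
concern is confirmation, we start from $q^0_0=1$, $q^1_0=0$ and use the
transitional possibilities $\tau_{00}=\tau_{11}=1$, $\tau_{10}=0$. The birth
possibility $\tau_{01}$ may depend on time. Clutter is described by
$\kappa_i(\Zb)=\zeta_i^{|\Zb|}$, which enters the filter only through the ratio
$1/\zeta_i$. In terms of $f_k=q^1_{k|k}\pi_{k|k}/q^0_{k|k}$, prediction and
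update read $f_0=0$ and
\begin{equation}\label{e:pbf}
f_k(\xb)=\max\Big\{b_k(\xb),\,\sup_{\xb'}\rho(\xb|\xb')f_{k-1}(\xb')\Big\}
\prod_{i=1}^M\max\Big\{d_i,\sup_{\zb\in\Zb_k^{(i)}}g_i(\zb|\xb)\Big\}.
\end{equation}
Here $d_i$ is the possibility $d_i^0$ of non-detection. The factor $\tau_{01}$
has been absorbed into the birth function $b_k$, and $d^1_i/\zeta_i$ into the
likelihood $g_i$, where $d_i^1$ is the possibility of detection. We therefore
allow arbitrary non-negative measurable {\em weights} $b_k,\rho,d_i,g_i$,
continuous in the state variables and not necessarily normalised. The odds
reported by the filter are\footnote{The multi-sensor formulae of \cite{rha}
take the supremum over $\xb$ separately for each sensor. For $M>1$ this differs
in general from the joint supremum required by the set-valued update equation
of that paper. We use the joint supremum.}
\[
O_k=\sup_{\xb}f_k(\xb)=q^1_{k|k}/q^0_{k|k}.
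\]
For $t>1$, the condition $O_k>t$ is equivalent to $q^0_{k|k}<1/t$. Unrolling
\eqref{e:pbf} expresses the odds as a {\em supremum} over hypotheses:
\begin{gather}
O_k=\sup_{j\le k,\;D\subseteq\Zb}\sigma(j,k,D),\label{e:O}\\
\sigma(j,k,D)=\prod_{\text{misses}}d_i\;\sup_{\xb_{j:k}}\;b_j(\xb_j)
\prod_{l=j+1}^k\rho(\xb_l|\xb_{l-1})\prod_{\zb\in D}g_i(\zb|\xb_l).\nonumber
\end{gather}

\section{Track confirmation under partial knowledge}\label{s:3}

\subsection{Formulation}

Suppose first that there is a target. Its probability of detection by sensor
$i$ may depend in an unknown way on time, on the state and on the past, but it
lies in $[p_i,1]$. Using one uniform random variable per return, the actual
detections can be coupled so as to contain $\Wb$. We accordingly admit every
law of $\Zb$ that has a coupling with $\Zb\supseteq\Wb$. Our negative results
use only the case $\Zb=\Wb$, in which the detection probabilities equal $p_i$
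and there happens to be no clutter.

If there is no target, then $\Zb=\Cb$ consists of clutter. We consider two
levels of knowledge about it.
\begin{description}
\item{(i)} The class $\mathcal{C}(\lambda)$ consists of all laws with
$c_{\Cb}(D)\le\lambda^D$. Thus no configuration of false detections is more
frequent than in Poisson clutter, but no independence is assumed.
\item{(ii)} The smaller class $\mathcal{C}_P(\lambda)$ consists of all laws
that have a coupling with $\Cb\subseteq\Yb$. It contains every Poisson process
whose density, deterministic or random, is at most $\lambda_i$ for sensor $i$.
\end{description}

A {\em confirmation rule} is a measurable set of records of the form
$E=\bigcup_kE_k$, where $E_k$ is determined by the first $k$ scans. Any
deterministic tracker defines such a rule. Let $P_T(E)$ be the infimum of
$\Prob(\Zb\in E)$ over the admissible laws with a target, and let $P_F(E)$ be
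its supremum over the clutter class. The class is $\mathcal{C}(\lambda)$ unless
stated otherwise. The rule {\em certifies odds $t$} if
\begin{equation}\label{e:cert}
P_T(E)>0\qquad\text{and}\qquad P_F(E)\le P_T(E)/t .
\end{equation}
By Bayes' rule, a confirmation then multiplies the prior odds of a target by at
least $t$, whichever admissible laws are the true ones. Let $O^*(\lambda)$ and
$O_P^*(\lambda)$ be the suprema of the odds that can be certified against
$\mathcal{C}(\lambda)$ and $\mathcal{C}_P(\lambda)$, respectively. The rule that
always confirms certifies odds $1$.

\subsection{Validity of the PBF}

We say that the weights of a PBF are {\em conservative} if
\begin{equation}\label{e:cons}
\sigma(j,k,D)\le J(j,k,D)/\lambda^D\qquad\text{for every hypothesis.}
\end{equation}

\begin{theorem}\label{t:valid}
Consider a PBF with conservative weights, a set $\mathcal{K}$ of times and a
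threshold $t>1$. The rule
$E=\{q^0_{k|k}<1/t\text{ for some }k\in\mathcal{K}\}$ satisfies
$P_F(E)\le P_T(E)/t$.
\end{theorem}

\begin{proof}
Call a hypothesis $(j,k,D)$ {\em first} if $k\in\mathcal{K}$,
$\sigma(j,k,D)>t$, and $\sigma(j,k',D')\le t$ whenever $k'\in\mathcal{K}$,
$j\le k'<k$ and $D'$ is the part of $D$ up to time $k'$. By \eqref{e:O}, a
record belongs to $E$ exactly when it contains the set $D$ of some first
hypothesis. For $\Cb$ in $\mathcal{C}(\lambda)$, \eqref{e:corr} and
\eqref{e:cons} give
\begin{equation}\label{e:first}
\Prob(\Cb\in E)\le\sum_{j\le k}\int_{\text{first}}\lambda^D\,\delta D
\le\frac1t\sum_{j\le k}\int_{\text{first}}J(j,k,D)\,\delta D .
\end{equation}
The $(j,k)$ term of the last sum is the probability that the target is born at
$j$, is present at $k$, and its nominal detections up to $k$ form a first
hypothesis. These events are disjoint. Each of them implies $\Zb\in E$ whenever
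$\Zb\supseteq\Wb$. The sum is therefore at most $P_T(E)$.
\end{proof}

With even prior odds, the probability that there is no target, given that
$q^0_{k|k}$ has fallen below $\varepsilon<1$, is thus at most
$\varepsilon/(1+\varepsilon)$. This is the sense in which the possibility of
absence is an upper probability. Note that the conditioning is on the event of
confirmation, not on the whole record.

\paragraph{Example} Suppose that $\log p_b$, $\log p$ and $\log\ell_i$ are
locally bounded, as in the Gaussian version of the multi-static Doppler model
of \cite{rha}. Let $\xi,\xi'$ be independent and uniform on a centred ball of
volume $v$ in the state space, and put
\begin{align*}
b_k(\xb)&=\beta_kp_sv\,e^{\E\log p_b(\xb+\xi)},&
\rho(\xb|\xb')&=p_sv\,e^{\E\log p(\xb+\xi|\xb'+\xi')},\\
d_i&=1-p_i,&
g_i(\zb|\xb)&=(p_i/\lambda_i)\,e^{\E\log\ell_i(\zb|\xb+\xi)}.
\end{align*}
Let $G$ be the integrand in \eqref{e:J}. For any $\xb_{j:k}$ and independent
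copies $\xi_j,\dots,\xi_k$ of $\xi$, Jensen's inequality gives
\[
\int G\ \ge\ v^{k-j+1}\,\E\, G(\xb_{j:k}+\xi_{j:k})\ \ge\
v^{k-j+1}\exp\E\log G(\xb_{j:k}+\xi_{j:k}).
\]
Taking the supremum over $\xb_{j:k}$ shows that these weights are conservative.
$\blacksquare$

\subsection{The limit for all trackers}

Define
\begin{equation}\label{e:Gamma}
\Gamma(\lambda)=\operatorname*{ess\,sup}_{D}\;c_{\Wb}(D)/\lambda^D .
\end{equation}
The empty set is included, so that $\Gamma(\lambda)\ge1$. We write
$(1-p)\lambda$ for the vector with entries $(1-p_i)\lambda_i$.

\begin{theorem}\label{t:limit}
For every target model of Sec.~\ref{s:2},
\[
O^*(\lambda)=\Gamma(\lambda)\le O^*_P(\lambda)\le\Gamma\big((1-p)\lambda\big).
\]
Any odds $t\in(1,\Gamma(\lambda))$ are certified by a rule that confirms when
the supremum of $c_{\Wb}(D)/\lambda^D$, over the sets $D\subseteq\Zb$ with one
point in each slot of a suitable fixed pattern, exceeds $t$.
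\end{theorem}

The proof is in \ref{a:limit}. Against $\mathcal{C}(\lambda)$, therefore,
summing over associations certifies no higher odds than maximising over them.
The extra knowledge that the clutter lies inside a Poisson process is worth at
most a factor $1/(1-p_i)$ in density, which tends to one for faint targets.

\paragraph{Example} Some such factor is needed. Take one sensor,
$\beta_1=p_s=1$, and returns that are independent and uniform on $[0,1]$. Then
$\Gamma(\lambda)=1$ for $\lambda\ge p_1$. Consider the rule that requires a
point of $[0,1]$ in each of the first $k$ scans. It certifies odds
$[p_1/(1-e^{-\lambda})]^k$ against $\mathcal{C}_P(\lambda)$. Hence
$O_P^*(\lambda)=\infty$ for all $\lambda<-\log(1-p_1)$. $\blacksquare$

\section{Application: linear-Gaussian tracking}\label{s:4}

\subsection{Problem description}

From now on,
\[
p_b(\xb)=\mathcal{N}(\xb;\muB,\Pb_b),\quad
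p(\xb|\xb')=\mathcal{N}(\xb;\Fb\xb',\Qb),\quad
\ell_i(\zb|\xb)=\mathcal{N}(\zb;\Hb_i\xb,\Rb_i),
\]
with $\Pb_b$, $\Qb$ and $\Rb_i$ positive definite. The matrices $\Fb$ and
$\Hb_i$ are arbitrary. We call $\Fb$ {\em stable} if its spectral radius is
less than one.

For a non-empty set $A$ of sensors, consider the Kalman filter that receives
the returns of all sensors in $A$ at every scan. Its innovation covariance
converges to a limit $\Sb_A$, which does not depend on $\Pb_b$
(see \ref{a:multi}). Put
\begin{equation}\label{e:gamma}
V_A=\det(2\pi\Sb_A)^{1/2},\qquad v_i=\det(2\pi\Rb_i)^{1/2},\qquad
\gamma_A=\frac{p_s}{V_A}\prod_{i\in A}\frac{p_i}{\lambda_i},
\end{equation}
with $V_\emptyset=1$ and $\gamma_\emptyset=p_s$.

The {\em Gaussian PBF on $A$} ignores the other sensors and uses the weights
\begin{equation}\label{e:weights}
\begin{aligned}
b_k(\xb)&=e^{-K}\beta_k\,\chi\,\bar{\mathcal N}(\xb;\muB,\Pb_b),&\qquad
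\rho(\xb|\xb')&=\chi\,\bar{\mathcal N}(\xb;\Fb\xb',\Qb),\\
d_i&=1-p_i,&
g_i(\zb|\xb)&=\frac{p_i}{\lambda_iv_i}\,\bar{\mathcal N}(\zb;\Hb_i\xb,\Rb_i).
\end{aligned}
\end{equation}
Here $\bar{\mathcal N}$ is the Gaussian density divided by its maximum,
$\chi=p_sV_A^{-1}\prod_{i\in A}v_i\le1$, and $K\ge0$ is the constant of
Lemma~\ref{l:det}, which accounts for the transient of the Kalman filter.

\subsection{The multi-sensor threshold}

\begin{theorem}\label{t:multi}
In the linear-Gaussian model, $O^*(\lambda)=\infty$ if and only if $\gamma_A>1$
for some set $A$ of sensors. More precisely:
\begin{description}
\item{(a)} If $\gamma_A\le1$ for all $A$, then $P_T(E)\le e^KP_F(E)$ for every
rule $E$. If $\gamma_A\le\prod_{i\in A}(1-p_i)$ for all $A$, the same holds for
the class $\mathcal{C}_P(\lambda)$.
\item{(b)} If $\gamma_A>1$, then for every $t>1$ the rule $\{\sup_kO_k>t\}$ of
the Gaussian PBF on $A$ certifies odds $t$.
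\item{(c)} If $\gamma_A>1$, $p_s=1$ and $\Fb$ is stable, then for every
$\eta\in(0,1)$ there is a rule with $P_F\le\eta$ and $P_T\ge1-\eta$. It counts
the confirmations of a Gaussian PBF in consecutive time windows.
\end{description}
\end{theorem}

The proof is in \ref{a:multi}. It also shows that, when $A$ maximises
$\gamma_A$ and $\gamma_A>1$, the constants in \eqref{e:weights} can be
redistributed so that all possibility functions are normalised as in
\cite{rha}.

The noise covariances need not be known exactly either, provided that the
decision is taken at a fixed time $k$. In that case the last sum in
\eqref{e:first} is a mixture, over birth times and patterns, of Gaussian
probabilities of ellipsoids centred at the mean. By Anderson's inequality
\cite{and}, such probabilities do not decrease when the covariance decreases in
the positive semi-definite order. Hence Theorem~\ref{t:valid} with
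$\mathcal{K}=\{k\}$ still holds for the Gaussian PBF if $\Pb_b$, $\Qb$ and
$\Rb_i$ are only upper bounds on the true covariances.

\subsection{A single sensor}\label{s:single}

Let $M=1$, write $p_d=p_1$, and drop the sensor index elsewhere. The threshold
becomes
\begin{equation}\label{e:star}
\lambda^*=\frac{p_s\,p_d}{\det(2\pi\Sb)^{1/2}},\qquad\gamma=\lambda^*/\lambda .
\end{equation}
For $\lambda<\lambda^*$, the Gaussian PBF is the filter of \cite{rha} with
\[
d^1=1,\qquad d^0=p_s(1-p_d)\sqrt{\det\Rb/\det\Sb},\qquad
\zeta=\lambda/\lambda^*,\qquad\tau_{01}=e^{-K}\beta_k .
\]
We say that the birth is {\em diffuse} if $(\Fb,\Hb)$ is detectable and
$\Pb_b\succeq\Pb_\infty$, where $\Pb_\infty$ is the steady-state predicted
covariance of the Kalman filter. In other words, a new target is no better
localised than a tracked one. For $\lambda<\lambda^*$, let $\theta^*$ be the
unique positive root of $\psi(\theta)=1$, where
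\[
\psi(\theta)=p_sp_d\,\gamma^\theta(1+\theta)^{-n/2}.
\]

\begin{theorem}\label{t:single}
Consider one sensor with $n$-dimensional measurements and diffuse birth.
\begin{description}
\item{(a)} If $n\ge2$ and $\lambda\ge\lambda^*$, then a set with the law of
$\Wb$ can be obtained by deleting points of $\Yb$, scan by scan and without
knowledge of later scans. Consequently, for $n\ge2$, both $O^*(\lambda)$ and
$O_P^*(\lambda)$ equal $1$ if $\lambda\ge\lambda^*$, and both are infinite if
$\lambda<\lambda^*$.
\item{(b)} If $\lambda<\lambda^*$, the Gaussian PBF certifies any odds $t>1$
with $P_T\ge c_1t^{-\theta^*}$.
\item{(c)} Let $p_s<1$ and $\delta>0$. If $\lambda<\lambda^*$ is close enough
to $\lambda^*$, then every rule that certifies odds $t>2$ against
$\mathcal{C}(\lambda)$ has $P_T\le c_2t^{-(\theta^*-\delta)}$.
\end{description}
The positive constants $c_1,c_2$ depend neither on $t$ nor on the rule.
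\end{theorem}

The proof is in \ref{a:single}. As $\lambda\uparrow\lambda^*$ the exponent
$\theta^*$ diverges. For $p_s<1$, trustworthy confirmations then become rare
for every tracker, and the exponent of the PBF is optimal up to a vanishing
additive error.

\paragraph{Example} Take the planar nearly constant velocity model of
\cite{rha}, with sampling interval $2$\,s and noise intensity $0.1$. Suppose
that one sensor measures position, with a standard deviation of $10$\,m in each
coordinate. Then $\Sb\approx153\,\mathbf{I}_2$\,m$^2$. If $p_s=1$ and the
probability of detection lies in $[0.6,1]$, then
$\lambda^*\approx6.3\cdot10^{-4}$\,m$^{-2}$. $\blacksquare$

\subsection{Comparison with the Bayes filter}

Let $\beta_1=p_s=1$, and let $E_t=\{\sup_kL_k>t\}$ be the confirmation rule of
the Bayes filter \eqref{e:L}. Suppose first that the clutter is known to be
exactly $\Yb$, independent of the target. Wald's inequality gives
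$\Prob(\Yb\in E_t)\le\Prob(\Yb\cup\Wb\in E_t)/t$, and additional detections can
only increase $L_k$. An interval-valued probability of detection is then
handled simply by running the Bayes filter at the lower end point. This changes
when $\lambda$ is only an upper bound.

\begin{theorem}\label{t:bayes}
Consider one sensor with diffuse birth, $\beta_1=p_s=1$ and
$\lambda<\lambda^*$. Suppose that either
\begin{description}
\item{(a)} $\Fb$ is stable and $\lambda>2^{-n/2}\lambda^*$, or
\item{(b)} $p_d$ and $\lambda/\lambda^*$ are both close enough to one,
depending on $\Fb,\Qb,\Hb,\Rb$.
\end{description}
Then $\Prob(\Wb\in E_t)/\Prob(\Yb\in E_t)\to0$ as $t\to\infty$. In particular,
$P_T(E_t)/P_F(E_t)\to0$ for both clutter classes.
\end{theorem}

The proof is in \ref{a:bayes}. Case (b) includes the nearly constant velocity
model. In the ranges covered by the theorem, both filters are built from the
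same nominal model and both report odds above $t$ when they confirm. The
worst-case true odds are at least $t$ for the PBF, and they tend to zero for
the Bayes filter.

The failure does not require the clutter to depend on the presence of the
target. Let $\Cb=\Yb$ if $\Yb\in E_t$ and $\Cb=\emptyset$ otherwise,
independently of the target. Then $\Prob(\Cb\in E_t)=\Prob(\Yb\in E_t)$, while
$\Prob(\Cb\cup\Wb\in E_t)\le\Prob(\Yb\in E_t)+\Prob(\Wb\in E_t)$. Under this
single admissible clutter law, a Bayesian confirmation at odds $t$ multiplies
the true odds by at most $1+o(1)$.

\section{Summary}\label{s:5}

The paper gave a probabilistic meaning to the output of the PBF for a single
target that appears at most once. With conservative weights, the possibility of
absence bounds the odds of a false confirmation, for all detection
probabilities above, and all clutter below, the stated bounds. For
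linear-Gaussian models and the class $\mathcal{C}(\lambda)$, a PBF certifies
arbitrarily high odds whenever any tracker can. The nominal Bayes filter does
not have this property.

For the class $\mathcal{C}_P(\lambda)$, the threshold was determined exactly
for one sensor with $n\ge2$ and diffuse birth, and otherwise to within the
factors $1-p_i$. Closing this gap, and treating repeated births and several
targets, are subjects for further work.

\appendix
\section{Derivations}

\subsection{Proof of Theorem~\ref{t:limit}}\label{a:limit}

{\em Lower bound.} Let $1<t<\Gamma(\lambda)$. The function $c_{\Wb}$ vanishes
on sets with two points in one slot, and there are countably many patterns.
Hence, for some pattern, the family $\mathcal{D}$ of sets $D$ with that pattern
and with $c_{\Wb}(D)>t\lambda^D$ has positive measure. Let $E$ be the event
that the record contains a member of $\mathcal{D}$. Since $\Wb$ contains at
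most one member,
\[
P_F(E)\le\int_{\mathcal D}\lambda^D\delta D
\le\frac1t\int_{\mathcal D}c_{\Wb}(D)\,\delta D
=\frac1t\,\Prob(\Wb\in E)=\frac1t\,P_T(E),
\]
and $P_T(E)>0$. Thus $\Gamma(\lambda)\le O^*(\lambda)\le O_P^*(\lambda)$.

{\em Upper bound for $\mathcal{C}(\lambda)$.} Suppose that
$\Gamma(\lambda)<\infty$. Let $\Cb$ equal $\Wb$ with probability
$1/\Gamma(\lambda)$, independently of $\Wb$, and be empty otherwise. Its law
belongs to $\mathcal{C}(\lambda)$. Therefore, for every rule,
\begin{equation}\label{e:up1}
P_T(E)\le\Prob(\Wb\in E)\le\Gamma(\lambda)\,P_F(E).
\end{equation}

{\em Upper bound for $\mathcal{C}_P(\lambda)$.} Put
$\Gamma'=\Gamma((1-p)\lambda)$ and suppose that it is finite. Let $\Xb_{1:k}$
and $\Wb_{1:k}$ denote the parts of $\Xb$ and $\Wb$ in the first $k$ scans. The
following lemma is the Poisson form of the thinning theorem of \cite{fw}. A
related multi-affine argument appears in \cite{pt}.

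\begin{lemma}\label{l:thin}
Let $u$ be a measurable $\{0,1\}$-valued function of the record that is
non-decreasing under inclusion. Then $\E u(\Wb_{1:k})\le\Gamma'\,\E u(\Yb)$ for
every $k$.
\end{lemma}

\begin{proof}
For finite $D$ put
$a(D)=\sum_{D'\subseteq D}(-1)^{|D\setminus D'|}\,\E u(\Yb\cup D')$. The Fock
space identity for square-integrable functions of a Poisson process
\cite[Theorem 1.1]{lp} states that
\begin{equation}\label{e:fock}
\E u(\Yb)^2=\int a(D)^2\lambda^D\,\delta D .
\end{equation}
By M\"obius inversion, $\sum_{D\subseteq D'}a(D)=\E u(\Yb\cup D')$. This equals
$1$ whenever $u(D')=1$.

Condition on the finite set $\Xb_{1:k}$, and let $r_i=p_i/(1-p_i)$. For each
return $\zb$ of sensor $i$, put $\omega_{\zb}=1$ if $\zb\in\Wb$ and
$\omega_{\zb}=-r_i$ otherwise. These variables are independent, with mean zero
and variance $r_i$. The multi-affine polynomial
\[
G(\omega)=\sum_{D\subseteq\Xb_{1:k}}a(D)\prod_{\zb\in D}\omega_{\zb}
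\]
therefore has conditional second moment
$\sum_{D\subseteq\Xb_{1:k}}r^Da(D)^2$.

Suppose that $u(\Wb_{1:k})=1$, and fix the variables indexed by $\Wb_{1:k}$ at
$1$. Then $G$ equals $1$ at every $\{0,1\}$-valued choice of the other
variables. Being multi-affine, it equals $1$ at every real choice of them. Thus
$u(\Wb_{1:k})\le G(\omega)^2$ in all cases, and
\[
\E u(\Wb_{1:k})\le\int a(D)^2\,r^Dc_{\Xb}(D)\,\delta D .
\]
Since $c_{\Wb}(D)=p^Dc_{\Xb}(D)$, we have $r^Dc_{\Xb}(D)\le\Gamma'\lambda^D$
almost everywhere. The claim follows from \eqref{e:fock} and $u^2=u$.
\end{proof}

Given a rule $E=\bigcup_kE_k$, call a finite set $D$ a {\em trigger} if, for
some $k$, it lies in the first $k$ scans and belongs to $E_k$. Let $u$ indicate
that the record contains a trigger. Let $\Cb$ be the first trigger contained in
$\Yb$, in a fixed measurable enumeration of the finite subsets of $\Yb$, and
let $\Cb=\emptyset$ if there is none. The law of $\Cb$ belongs to
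$\mathcal{C}_P(\lambda)$, and $\Prob(\Cb\in E)\ge\E u(\Yb)$. If $\Wb\in E$,
then $u(\Wb_{1:k})=1$ for all large $k$. Lemma~\ref{l:thin} now gives
\begin{equation}\label{e:up2}
P_T(E)\le\Prob(\Wb\in E)\le\Gamma'\,\Prob(\Cb\in E),
\end{equation}
which completes the proof. \qed

\subsection{Proof of Theorem~\ref{t:multi}}\label{a:multi}

Count time from the birth scan, and write $[m]=\{1,\dots,m\}$. For a pattern
$B\subseteq[m]\times[M]$, let $\boldsymbol{\Sigma}_B$ be the covariance of the
returns in the slots of $B$, and put
$h(B)=\frac12\log\det(2\pi\boldsymbol{\Sigma}_B)$, with $h(\emptyset)=0$. The
joint density of these returns is $e^{-h(B)-U(D)}$, where $2U(D)$ is the
squared Mahalanobis distance of $D$ from the mean. Let $m_i$ be the number of
slots of sensor $i$ in $B$.

\begin{lemma}\label{l:det}
There is a constant $K\ge0$, depending only on $\Fb,\Qb,\Pb_b,\Hb_i,\Rb_i$,
such that for all $m$, $A$ and $B$:
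\begin{description}
\item{(i)} $|h([m]\times A)-m\log V_A|\le K$;
\item{(ii)} if $B\subseteq[m]\times A$, then
$h(B)\le h([m]\times A)-\sum_{i\in A}(m-m_i)\log v_i$;
\item{(iii)} $h(B)\ge\sum_{l=1}^m\log V_{A_l}-K$, where $A_l=\{i:m_i\ge l\}$.
\end{description}
\end{lemma}

\begin{proof}
For any ordering of the slots of $B$, $h(B)$ is the sum of the terms
$\frac12\log\det(2\pi\,\cdot)$ evaluated at the conditional covariance of each
return given the earlier ones. These conditional covariances decrease under
further conditioning, and they are never smaller than $\Rb_i$. Ordering
$[m]\times A$ with the slots of $B$ first proves (ii).

When only the sensors in $A$ are involved, we may divide the state space by
their unobservable subspace. The reduced model is observable and has positive
definite process and birth covariances. For such a model the predicted
covariance of the Kalman filter converges exponentially fast to a positive
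definite limit, which does not depend on its initial value \cite[Ch.~14]{ksh}.
Hence the innovation covariances converge exponentially fast to a limit
$\Sb_A$. Ordering the slots by time proves (i).

For (iii) we use the greedy ordering of Edmonds \cite{edm}. Relabel the sensors
so that $m_1\ge\dots\ge m_M$, and order the slots first by sensor and then by
time. Consider the term of a slot $(k,i)\in B$. It is at least the value
$y_{k,i,m}$ obtained by conditioning on all slots in $[m]\times[i-1]$ and
$[k-1]\times\{i\}$. In the reduced model for the sensors $[i]$,
\[
y_{k,i,m}=\tfrac12\log\det\Big(2\pi\big[\Rb_i+
\Hb_i(\Pb_k^{-1}+\Nb_{m-k})^{-1}\Hb_i^\intercal\big]\Big).
\]
Here $\Pb_k$ is the predicted covariance for the sensors $[i]$, and $\Nb_r$ is
the information matrix about the current state supplied by the sensors $[i-1]$
in the current scan and the next $r$ scans. The matrices $\Nb_r$ increase with
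$r$. They are bounded by
$\sum_{i'<i}\Hb_{i'}^\intercal\Rb_{i'}^{-1}\Hb_{i'}+\Fb^\intercal\Qb^{-1}\Fb$,
which corresponds to observing the next state exactly. So they have a limit.

Let $y_i$ be the value of the displayed expression at the limits of $\Pb_k$ and
$\Nb_r$. The expression is non-increasing in $\Nb_{m-k}$ and smooth in $\Pb_k$.
Consequently $y_{k,i,m}\ge y_i-K'\varrho^k$, with constants $K'$ and
$\varrho<1$ that do not depend on $k$ or $m$. Moreover, the $y_{k,i,m}$ are
bounded, and they tend to $y_i$ as $\min(k,m-k)\to\infty$. Dividing the
identity
\[
\sum_{k=1}^my_{k,i,m}=h([m]\times[i])-h([m]\times[i-1])
\]
by $m$ and using (i) gives $y_i=\log V_{[i]}-\log V_{[i-1]}$. Each $A_l$ is an
initial segment of the sensors. After enlarging $K$ to cover the finitely many
relabellings, we obtain
\[
h(B)\ge\sum_im_iy_i-K=\sum_{l=1}^m\sum_{i\in A_l}y_i-K
=\sum_{l=1}^m\log V_{A_l}-K.\qedhere
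\]
\end{proof}

{\em Part (a).} We have $c_{\Wb}=\sum_j\beta_jc_j$, where $c_j$ is the
correlation function given birth at time $j$. It vanishes unless $D$ has at
most one point per slot and no point before time $j$. If such a non-empty $D$
has pattern $B$, and its last point lies in the $m$th scan from birth, then
\begin{equation}\label{e:cj}
c_j(D)=p_s^m\,p^D\,e^{-h(B)-U(D)}.
\end{equation}
By Lemma~\ref{l:det}(iii),
\[
c_j(D)/\lambda^D\le e^K\prod_{l=1}^m\gamma_{A_l}.
\]
If all $\gamma_A\le1$, then $\Gamma(\lambda)\le e^K$ and \eqref{e:up1} applies.
Replacing $\lambda$ by $(1-p)\lambda$ divides $\gamma_A$ by
$\prod_{i\in A}(1-p_i)$, so the second claim follows from \eqref{e:up2}.

{\em Part (b).} We work in the model that has only the sensors in $A$.
Maximising a Gaussian exponent over some of its variables gives the exponent of
the marginal density of the others. For a hypothesis of length $m=k-j+1$ with
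pattern $B$, the supremum over the states of the product of the functions
$\bar{\mathcal N}$ is therefore $e^{-U(D)}$. From \eqref{e:J},
\eqref{e:weights} and Lemma~\ref{l:det}(i), (ii),
\[
\frac{\sigma(j,k,D)}{J(j,k,D)/\lambda^D}
=e^{-K}V_A^{-m}\,e^{h(B)}\prod_{i\in A}v_i^{\,m-m_i}\le1
\]
if $\beta_j>0$, while $\sigma=0$ if $\beta_j=0$. The weights are thus
conservative, and Theorem~\ref{t:valid} applies. For a hypothesis without
misses,
\begin{equation}\label{e:run}
\sigma(j,k,D)=e^{-K}\beta_j\,\gamma_A^m\,e^{-U(D)} .
\end{equation}
Take $j$ with $\beta_j>0$, and $m$ so large that
$e^{-K-1}\beta_j\gamma_A^m>t$. With positive probability the target is born at
$j$ and its nominal detections form such a hypothesis with $U(D)<1$. Hence
$P_T>0$.

{\em Part (c).} Tune the Gaussian PBF on $A$ to a target with $\beta_1=1$ whose
birth density is the stationary density of the state. This does not change
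$\gamma_A$. Put $t=2/\eta$. By the proof of (b), there is an $m$ for which the
nominal detections of this stationary target give $O_m>t$ with probability
$\delta>0$. Restart the filter in each of $N$ consecutive windows of length
$m$. Confirm if its odds at the end of the window exceed $t$ in at least
$N\delta/2$ windows.

The class $\mathcal{C}(\lambda)$ is invariant under time shifts. By
Theorem~\ref{t:valid}, clutter alone therefore succeeds in any given window
with probability at most $\delta/t$. Markov's inequality gives
$P_F\le2/t=\eta$.

If there is a target, the count for $\Zb$ is at least the count for $\Wb$, by
\eqref{e:O}. At the start of the first window after birth, the law of the state
is absolutely continuous with respect to the stationary law, and the stationary
chain is mixing. By the ergodic theorem, the fraction of successful windows for
$\Wb$ tends to $\delta$ almost surely. Hence $P_T\ge1-\eta$ for large $N$. \qed

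{\em Normalisation.} Let $A$ maximise $\gamma_A$, with $\gamma_A>1$. Put
$u_i=\log(p_i/(\lambda_iv_i))$ and $u_A=\sum_{i\in A}u_i$, so that
$\gamma_A=\chi e^{u_A}$ and $u_A>0$. For $i\in A$, Lemma~\ref{l:det}(i), (ii)
give $V_A\ge v_iV_{A\setminus\{i\}}$. Hence
$\gamma_A\le e^{u_i}\gamma_{A\setminus\{i\}}$, and $u_i\ge0$ by maximality.
Move the factor $\chi$ from $b_k$ and $\rho$ to the sensors, giving
$\chi^{u_i/u_A}$ to sensor $i$. This leaves $f_k$ unchanged. The result is the
filter with Gaussian possibility functions and the normalised parameters
\[
d_i^1=1,\qquad d_i^0=\chi^{u_i/u_A}(1-p_i)\le1,\qquad
\zeta_i=\gamma_A^{-u_i/u_A}\le1,\qquad\tau_{01}=e^{-K}\beta_k\le1 .
\]

\subsection{Proof of Theorem~\ref{t:single}}\label{a:single}

The Riccati map is monotone and fixes $\Pb_\infty$, and omitting an update only
increases the covariance. With diffuse birth, every predicted covariance is
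therefore at least $\Pb_\infty$. It follows that
\begin{equation}\label{e:mono}
\text{given any set of earlier returns, a return is Gaussian with covariance }
\succeq\Sb .
\end{equation}
In particular, $h(B)\ge|B|\log V$. Write $w=p_sp_d<1$.

{\em Part (a).} Draw the birth time $j$, and delete all points of earlier
scans. Consider a scan $k$ such that either $k=j$ or the simulated target was
present at time $k-1$. Let $\varphi$ be the Kalman predictive density of the
return, given the points kept so far. Let $2U(\zb)$ be the squared Mahalanobis
distance of $\zb$ from its mean, and let $T$ be the distribution function of
$U$ under $\varphi$. This is the Gamma distribution with shape $n/2\ge1$ and
unit scale, so $1-T(y)\ge e^{-y}$. By \eqref{e:mono}, $\varphi\le e^{-U}/V$.
Consequently
\[
\nu(\zb)=\frac{w\,\varphi(\zb)}{1-w\,T(U(\zb))}\le\frac wV=\lambda^*\le\lambda .
\]
Retain each point $\zb$ of $\Yb$ in this scan with probability
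$\nu(\zb)/\lambda$. Among the retained points, if there are any, keep only the
one with the smallest $U$. The integral of $\nu$ over $\{U\le y\}$ is
$-\log(1-wT(y))$. The kept point therefore has the sub-probability density
$\nu(\zb)[1-wT(U(\zb))]=w\varphi(\zb)$.

If a point is kept, declare the simulated target present. Otherwise declare it
present with probability $p_s(1-p_d)/(1-w)$. Once it is absent, delete all
later points. These are exactly the conditional laws of presence and detection
in the nominal model, so the kept points have the law of $\Wb$. This law thus
belongs to $\mathcal{C}_P(\lambda)$, and $P_T(E)\le P_F(E)$ for every rule and
both classes. The case $\lambda<\lambda^*$ is Theorem~\ref{t:multi}(b).

{\em Part (b).} The function $\log\psi$ is convex, negative at zero and
unbounded above. Hence $\theta^*$ exists, is unique, and satisfies
$(\log\psi)'(\theta^*)>0$. By Theorem~\ref{t:multi}(b), it remains to bound
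$P_T$.

Fix $j$ with $\beta_j>0$. Along a run of detections from birth, the innovations
are independent. So \eqref{e:run} equals $e^{-K}\beta_je^{G_m}$, where $G_m$ is
a random walk with steps $\log\gamma-U$ and $U$ is Gamma distributed with shape
$n/2$. Let $N$ be the first $m$ with $G_m>y$, where $y=\log(te^K/\beta_j)>0$.
A run of length at least $m$ has probability $w^m$, independently of the walk.
Thus $P_T\ge\beta_j\,\E[w^N;N<\infty]$.

Since $w\,\E e^{\theta^*G_1}=\psi(\theta^*)=1$, the martingale
$w^me^{\theta^*G_m}$ defines a tilted law for the walk. Under that law the
drift is $(\log\psi)'(\theta^*)>0$, so $N$ is finite almost surely. Also
$G_N\le y+\log\gamma$. Writing $\tilde\E$ for the tilted expectation,
\[
\E[w^N;N<\infty]=\tilde\E\,e^{-\theta^*G_N}\ge
\big(\gamma\,te^K/\beta_j\big)^{-\theta^*}.
\]

{\em Part (c).} Let $\Lambda$ be the supremum of $c_j(D)/\lambda^{|D|}$ over
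the non-empty finite sets $D\subseteq\Wb$, where $j$ is the actual birth time.
Toss an independent coin with success probability $2/t$. Put $\Cb=\Wb$ if the
toss succeeds and $\Lambda\le t/2$, and $\Cb=\emptyset$ otherwise. For
$D\ne\emptyset$,
\[
c_{\Cb}(D)\le\frac2t\sum_j\beta_j\,c_j(D)\,
\mathbf{1}\big\{c_j(D)\le\tfrac t2\lambda^{|D|}\big\}\le\lambda^{|D|},
\]
so this clutter is admissible. If $E$ certifies odds $t$, then
\[
\frac{P_T(E)}t\ge\Prob(\Cb\in E)\ge\frac2t\big[P_T(E)-\Prob(\Lambda>t/2)\big],
\]
which gives $P_T(E)\le2\,\Prob(\Lambda>t/2)$.

For $\theta>0$, \eqref{e:cj} and $h(B)\ge|B|\log V$ give
$c_j(D)/\lambda^{|D|}\le p_s^{m-|B|}\gamma^{|B|}e^{-U(D)}$. All slots of $B$
are occupied with probability $p_s^{m-|B|}w^{|B|}$, and then $2U(D)$ is
chi-squared with $n|B|$ degrees of freedom. Bounding the supremum by a sum,
\[
\E\Lambda^\theta\le\sum_{m\ge1}\sum_{B\subseteq[m]}
p_s^{(1+\theta)(m-|B|)}\psi(\theta)^{|B|}
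=\sum_{m\ge1}\big[p_s^{1+\theta}+\psi(\theta)\big]^m .
\]
By Markov's inequality, it suffices to show that the bracket is less than one
at $\theta=\theta^*-\delta$. Since $\psi(\theta)\le w\gamma^\theta$, we have
$\theta^*\ge\log(1/w)/\log\gamma$, which diverges as
$\lambda\uparrow\lambda^*$. Convexity of $\log\psi$ gives
$\psi(\theta^*-\delta)\le w^{\delta/\theta^*}$. Now $1-w^{\delta/\theta^*}$ is
of order $1/\theta^*$, whereas $p_s^{1+\theta^*-\delta}$ is exponentially small
in $\theta^*$. The bracket is therefore less than one for $\lambda$ close
enough to $\lambda^*$. \qed

\subsection{Proof of Theorem~\ref{t:bayes}}\label{a:bayes}

Here $\gamma=p_d/(\lambda V)>1$. From \eqref{e:L}, with $L_0=1$,
\begin{equation}\label{e:ratio}
\frac{L_k}{L_{k-1}}=1-p_d+\frac{p_d}\lambda\sum_{\zb\in\Zb_k}\bar\varphi_k(\zb),
\end{equation}
where $\bar\varphi_k$ is a probability density determined by the earlier scans.
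By \eqref{e:mono}, it is a mixture of Gaussian densities with covariances
$\succeq\Sb$. In particular, $\bar\varphi_k\le1/V$.

{\em True confirmations.} Let $\Zb=\Wb$. Given the past, there is a detection
with probability $p_d$, and its density $\varphi_k$ is Gaussian with covariance
$\succeq\Sb$. The integral of the product of two such Gaussian densities is a
value of a Gaussian density with covariance $\succeq2\Sb$. Hence
$\int\varphi_k\bar\varphi_k\le2^{-n/2}/V$. The ratio \eqref{e:ratio} is thus at
most $a_1$, and its conditional mean is at most $a_0$, where
\[
a_1=1-p_d+\gamma>1,\qquad a_0=1-p_d+2^{-n/2}p_d\gamma .
\]
In both cases of the theorem $\gamma<2^{n/2}$, so $a_0<1$. Put
$\theta=1+\log(1/a_0)/\log a_1>1$. The $\theta$th power of the ratio has
conditional mean at most $a_1^{\theta-1}a_0=1$. So $L_k^\theta$ is a
non-negative supermartingale, and the maximal inequality gives
\begin{equation}\label{e:true}
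\Prob(\Wb\in E_t)\le t^{-\theta}.
\end{equation}

{\em False confirmations, case (a).} Let $\Prob_0$ and $\Prob_1$ be the laws of
$\Yb$ and $\Yb\cup\Wb$, with $\Yb$ and $\Wb$ independent. On the first $k$
scans, $L_k$ is the likelihood ratio $d\Prob_1/d\Prob_0$.

Count the points that fall in a fixed ball of unit volume during the first $k$
scans. Under $\Prob_0$ the count is Poisson with mean $k\lambda$. Under
$\Prob_1$, since $\Fb$ is stable, the count divided by $k$ tends almost surely
to $\lambda+2\delta$ for some $\delta>0$. Let $\mathcal{A}_k$ be the event that
the count exceeds $k(\lambda+\delta)$. Chernoff's bound gives
$\Prob_0(\mathcal{A}_k)\le e^{-2ck}$ for some $c>0$. Therefore
\[
\Prob_1(L_k\le e^{ck})\le\Prob_1(\mathcal{A}_k^{\rm c})
+e^{ck}\,\Prob_0(\mathcal{A}_k)\to0 .
\]
Let $N$ be the first time at which $L_k>t$, and let
$m=\lceil c^{-1}\log t\rceil$. Then $\Prob_1(N\le m)\to1$ as $t\to\infty$.

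Under $\Prob_1$, each ratio \eqref{e:ratio} has mean at most
$1-p_d+(p_d/\lambda)(\lambda+1/V)=1+\gamma$. With probability at least $3/4$,
none of the first $m$ ratios exceeds $4m(1+\gamma)$. For large $t$, the event
that $N\le m$ and $L_N\le4m(1+\gamma)t$ thus has $\Prob_1$-probability at least
$1/2$. It follows that
\[
\Prob(\Yb\in E_t)\ge\Prob_0(N\le m)=\E_1\big[L_N^{-1};N\le m\big]
\ge\frac1{8m(1+\gamma)t}.
\]
Together with \eqref{e:true}, this shows that the ratio in the theorem is
$O(t^{1-\theta}\log t)$, which tends to zero.

{\em False confirmations, case (b).} We may assume that $p_d\ge1/2$ and
$\gamma\le2$, so that $\lambda\ge1/(4V)$. In scan $k$ consider the ellipsoid
\[
(\zb-\bar\zb_k)^\intercal\Rb^{-1}(\zb-\bar\zb_k)\le\log2,
\qquad\bar\zb_k=\Hb\Fb^{k-1}\muB .
\]
It contains two or more points of $\Yb$ with probability at least some
$c_0\in(0,1)$, which depends only on $\Rb$ and $V$. Suppose that this happens
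in each of the first $m$ scans. Then there are at least $2^m$ sets $D$ with one
point in each ellipsoid. The covariance of the first $m$ returns dominates the
block-diagonal matrix with blocks $\Rb$, so each of these sets has
$e^{-U(D)}\ge2^{-m/2}$. By \eqref{e:J}, \eqref{e:L} and Lemma~\ref{l:det}(i),
\[
L_m\ge2^m\,e^{-K}\gamma^m\,2^{-m/2}\ge e^{-K}2^{m/2}.
\]
Take $m=\lfloor2\log_2(te^K)\rfloor+1$. Then
\[
\Prob(\Yb\in E_t)\ge c_0^m\ge c_0\,(te^K)^{-\theta_0},
\qquad\theta_0=2\log_2(1/c_0).
\]
As $p_d$ and $\gamma$ tend to one, $a_1\to1$ and $a_0\to2^{-n/2}$. The exponent
$\theta$ in \eqref{e:true} then diverges, while $\theta_0$ stays fixed. Once
$\theta>\theta_0$, the ratio in the theorem tends to zero. \qed

\end{document}
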